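# Integrity Constraints on Which Every Coherent Repair Policy Is Executable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active integrity constraints describe both the conditions a database must meet and a policy for restoring them. Such a policy may offer no repair even when the conditions are satisfiable. We ask, in the finite propositional setting, which integrity constraints exclude this failure for every database and every *coherent* policy, that is, one whose rules can each be given one of their actions without any atom being both inserted and deleted. We prove that it suffices for the linear relaxation of the constraints to be integral (the constraints are *ideal*). For coherent policies that may use any subset of the constraints, we characterize the existence of justified repairs exactly, by forbidden cycles. We do the same for uniqueness when each constraint has one action. Finally, we show that idealness is not necessary. Every policy is executable on a certain non-ideal set of 14 denial constraints, and on sets with arbitrarily large integrality gap. This refutes a characterization of ideal clutters conjectured by Király and Pap.

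## 1 Introduction

A database that violates its integrity constraints can usually be repaired in many ways. Active integrity constraints let the designer say which ways are acceptable, by attaching update actions to each constraint. Caroprese and Truszczyński (2011) organized the semantics of this formalism into a hierarchy and showed that revision programming is the same formalism in a different notation.

They also observed that a policy can be *non-executable*. Suppose that no two of the facts $a,b,c$ may be stored together, and that the conflicts are to be resolved by the rules

$$a,b\supset -a,\qquad b,c\supset -b,\qquad c,a\supset -c.$$

The database $\{a,b,c\}$ has three repairs, and the rules support none of them. Caroprese and Truszczyński list among their open problems the identification of classes of constraints for which repairs are guaranteed to exist, or to be unique.

The familiar guarantees restrict the *policy*, typically by forbidding cycles in its dependency graph. We look for guarantees that depend only on the *constraints*, and so remain valid when the policy changes. We require only that the policy be *coherent*: it must be possible to select an action from each rule without selecting both $+a$ and $-a$. All sets of atoms are finite and propositional. Our results are the following.

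1. If the constraints are ideal, every coherent policy has a justified repair for every database (Theorem 1). Insertions, deletions and recursive cascades of updates are allowed, and the theorem extends to keys resolved by priorities.
2. All coherent policies on all subsets of the constraints are executable if and only if the constraints contain no cycle of odd weight, in the sense of Definition 3 (Theorem 2). The class is the same for all the founded and justified semantics.
3. All such policies with one action per constraint give every database exactly one justified repair if and only if every cycle has weight zero (Theorem 3). This condition and the previous one are coNP-complete, and polynomial for denial constraints (Theorem 4).
4. When a policy must use all the constraints, idealness is not necessary, even approximately (Theorems 5 and 6).

Section 2 reviews earlier work and Section 3 fixes the terminology. Sections 4–7 contain the results in the order above. Section 8 draws consequences for logic programs and revision programs, and Section 9 lists open problems. One polyhedral computation is placed in the appendix.

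## 2 Related Work

Later studies of active integrity constraints introduced further semantics (Cruz-Filipe 2016) and gave conditions under which several semantics coincide (Bienvenu and Bourgaux 2023). Our question is when these semantics offer any repair.

In logic programming, a finite normal program has a stable model if no directed cycle of its dependency graph has an odd number of negative edges (Dung 1992; Fages 1994). Papadimitriou and Yannakakis (1997) relate this condition to totality, and Trinh and Benhamou (2024) give further criteria of the same kind. All of them depend on which atom is the head of each rule. Deciding whether a given normal program has a stable model under every addition of facts is $\Pi_2^P$-complete (Alviano et al. 2014). Our uniqueness theorem is akin to the theorem of Remy et al. (2008) that multiple fixed points of a Boolean network require a local positive cycle.

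The closest results concern kernels. Boros and Gurvich (1996) proved that every orientation of a perfect graph that is acyclic on cliques has a kernel. Aharoni and Holzman (1998) reproved this by finding a fractional kernel and passing to a vertex of an integral polytope. Király and Pap (2010) developed this method further (see also Pap 2012). In our terminology, their work yields Theorem 1 for ideal sets of denial constraints, and they conjectured the converse. We quote that result and the conjecture from memory; none of our proofs depends on them.

Denial constraints involve no cascades, and so no circular support. The additional difficulty in Theorem 1 is to keep derivations well founded when passing to a vertex. Our fractional repairs are essentially stable models in Łukasiewicz logic. Brouwer's theorem was applied to fuzzy stable models by Madrid and Ojeda-Aciego (2012).

Lemma 3 adapts the classical integrality argument for balanced matrices (Berge 1972; Conforti and Cornuéjols 1995). The matrix in Section 7 is a cubic Lehman matrix, of the kind catalogued by Lütolf and Margot (1998) and built by biclique expansion by Mayhew et al. (2019). What we add is the property proved about it.

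## 3 Active Integrity Constraints and Policies — Basic Concepts

**Databases and constraints.** A *database* is a subset of a finite set $At$ of atoms. A *literal* is $a$ or $\mathit{not}\ a$, and $L^D$ is the dual of $L$. The *update actions* are $ua(a)=+a$ and $ua(\mathit{not}\ a)=-a$. A set of literals or actions is *consistent* if it contains no dual pair. We write $I\circ E$ for the result of applying a consistent set $E$ of actions to $I$.

We identify an *integrity constraint* with its *body*, a nonempty consistent set of literals. A database satisfies the constraint if it makes one of these literals false. A *denial constraint* contains atoms only.

**Active integrity constraints.** An *active integrity constraint*, or *rule*, has the form $B\supset\alpha_1|\dots|\alpha_k$, where $B$ is a body and each $\alpha_i$ is $ua(L^D)$ for some $L\in B$. The actions form the *head*. The literals of $B$ that no head action falsifies are *non-updatable*. All heads in this paper are nonempty, and a rule is *normal* if $k=1$.

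For a set $\eta$ of rules, $\Phi(\eta)$ is its set of bodies. The *normalization* $\eta^n$ replaces each rule by the $k$ rules $B\supset\alpha_i$.

**Repairs.** A *weak repair* for $\langle I,\eta\rangle$ is a consistent set $E$ of actions, each of which changes $I$, such that $R=I\circ E$ satisfies $\Phi(\eta)$. A *repair* is an inclusion-minimal weak repair.

A (weak) repair is *founded* if each of its actions $ua(L^D)$ is in the head of a rule whose body literals other than $L$ are true in $R$.

A set $U$ of actions is *closed* if it meets the head of every rule all of whose non-updatable literals $L$ have $ua(L)\in U$. Let $ne(I,R)$ consist of the actions $ua(L)$ with $L$ true in both $I$ and $R$. A (weak) repair is *justified* if $E\cup ne(I,R)$ is a minimal closed superset of $ne(I,R)$.

We write $\mathbf{JR}$, $\mathbf{JWR}$, $\mathbf{FR}$ and $\mathbf{FWR}$ for the four resulting classes. Caroprese and Truszczyński (2011) prove that

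$$\mathbf{JWR}(I,\eta^n)=\mathbf{JR}(I,\eta^n)\subseteq \mathbf S(I,\eta)\subseteq\mathbf{FWR}(I,\eta)\quad\text{for }\mathbf S\in\{\mathbf{JR},\mathbf{JWR},\mathbf{FR}\}.\tag{1}$$

They also prove that all these classes are invariant under *shifting*. Shifting by a set $W$ of atoms replaces $I$ by its symmetric difference with $W$, and dualizes all literals and actions on atoms of $W$.

**Definition 1 (Policies).** A set $\eta$ of rules is *coherent* if some consistent set of actions meets every head. We reserve the word *policy* for coherent sets. A policy $\eta$ is

- *for* $\Phi$ if $\Phi(\eta)=\Phi$, and *within* $\Phi$ if $\Phi(\eta)\subseteq\Phi$;
- *definite* if its rules are normal and have distinct bodies;
- *executable* if $\mathbf{JR}(I,\eta^n)\neq\emptyset$ for every database $I$. □

By (1), an executable policy offers a repair under each of the semantics. Coherence is automatic for denial constraints. In general it cannot be dropped.

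**Example 1.** Consider the rules $a,b\supset -b$ and $\mathit{not}\ b,c\supset +b$, and let $I=\{a,b,c\}$. Neither $a$ nor $c$ may change, and each value of $b$ violates a rule. So there is no founded weak repair, although the two constraints share just one atom. □

We will recognize justified repairs as follows.

**Lemma 1.** *Let $\eta$ be normal, let $E$ be a weak repair for $\langle I,\eta\rangle$, and let $R=I\circ E$. Then $E$ is a justified repair if and only if it has an enumeration $\alpha_1,\dots,\alpha_k$ in which each $\alpha_i$ is the head of a rule whose non-updatable literals $L$ all satisfy $ua(L)\in ne(I,R)\cup\{\alpha_1,\dots,\alpha_{i-1}\}$.*

**Proof:** The set $U=E\cup ne(I,R)$ consists of the actions $ua(L)$ with $L$ true in $R$. It is closed because $R$ satisfies the constraints. As $\eta$ is normal, $ne(I,R)$ has a least closed superset, obtained by repeatedly adding heads of applicable rules. The set $U$ is minimal exactly when it equals that superset, that is, when the enumeration exists. By (1), $E$ is then a repair. □

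## 4 Ideal Constraints and the Existence of Repairs

For $x\in[0,1]^{At}$, let $x(a)=x_a$ and $x(\mathit{not}\ a)=1-x_a$. The *relaxation* of $\Phi$ is the polytope

$$Q(\Phi)=\Big\{x\in[0,1]^{At}\;:\;\sum_{L\in B}(1-x(L))\ge 1\ \text{ for all }B\in\Phi\Big\}.$$

Its integral points are the databases that satisfy $\Phi$. A constraint is *tight* at $x$ if its inequality holds with equality. At an integral point this means that exactly one of its literals is false. The set $\Phi$ is *ideal* if every vertex of $Q(\Phi)$ is integral.

A key creates groups of pairwise conflicting facts, and three such facts already form a non-ideal set. We can allow these groups when the policy resolves each of them by a priority order.

**Definition 2 (Ranked keys).** A *ranked key* of $\eta$ is a sequence $a_1,\dots,a_m$ of distinct atoms such that $\eta$ contains $a_i,a_j\supset -a_j$ for all $i<j$, and no $+a_i$ occurs in a head. For a set $\mathcal K$ of ranked keys, $Q(\Phi,\mathcal K)$ is obtained from $Q(\Phi)$ by adding the inequality $x_{a_1}+\dots+x_{a_m}\le1$ for each key in $\mathcal K$. □

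Different keys may rank their common atoms inconsistently. We first show that a fractional repair always exists, and that its support is well founded.

**Lemma 2.** *Let $\eta$ be a set of normal rules whose heads are deletions, $\mathcal K$ a set of its ranked keys, and $I$ a database. There is $x\in Q(\Phi(\eta),\mathcal K)$ that vanishes outside $I$, and there is an integer $\rho(a)$ for each atom with $x_a<1$, such that every $a\in I$ with $x_a<1$ satisfies one of the following.*

1. *Some rule with head $-a$ is tight at $x$, and every literal $\mathit{not}\ c$ in its body has $x_c<1$ and $\rho(c)<\rho(a)$.*
2. *For some key in $\mathcal K$ and some $j$, we have $a=a_j$ and $x_{a_1}+\dots+x_{a_j}=1$.*

**Proof:** Write the body of a rule $r$ with head $-a$ as $\{a\}\cup P_r\cup\{\mathit{not}\ c: c\in N_r\}$, where $a\notin P_r$. Its inequality reads

$$x_a\le\sum_{b\in P_r}(1-x_b)+\sum_{c\in N_r}x_c.\tag{2}$$

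We define *derivations* of an atom $a$ inductively, together with their *costs* at a point $y\in[0,1]^{At}$.

- If $a\notin I$, a single node is a derivation of $a$, of cost $0$.
- If $a=a_j$ in a key of $\mathcal K$, a single node is a derivation of $a$, of cost $\max(0,\,1-\sum_{i<j}y_{a_i})$.
- A rule $r$ with head $-a$, placed above one derivation of each $c\in N_r$, is a derivation of $a$. Its cost is $\sum_{b\in P_r}(1-y_b)$ plus the costs of these subderivations.

Let $F(y)_a$ be the minimum of $1$ and the costs of all derivations of $a$. If an atom is derived twice along a branch, replacing the larger subderivation by the smaller does not increase the cost. Hence the minimum can be taken over a finite set of derivations that does not depend on $y$. Thus $F$ is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point $x$, and $x$ vanishes outside $I$.

Inequality (2) is trivial if $x_c=1$ for some $c\in N_r$. Otherwise each $c\in N_r$ has a derivation of cost $x_c$, and placing $r$ above these derivations proves (2). For a key, we have $x_{a_j}\le\max(0,1-\sum_{i<j}x_{a_i})$. Induction on $j$ gives $\sum_{i\le j}x_{a_i}\le 1$. So $x\in Q(\Phi(\eta),\mathcal K)$.

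If $x_a<1$, let $\rho(a)$ be the least height of a derivation of $a$ of cost $x_a$. Take such a derivation for $a\in I$. If it comes from a key, (2) of the statement holds. Otherwise its root is a rule $r$, and its subderivations have costs $\gamma_c$ with $x_c\le\gamma_c\le x_a<1$. By inequality (2),

$$x_a=\sum_{b\in P_r}(1-x_b)+\sum_{c\in N_r}\gamma_c\ \ge\ \sum_{b\in P_r}(1-x_b)+\sum_{c\in N_r}x_c\ \ge\ x_a .$$

Hence $r$ is tight and $\gamma_c=x_c$ for each $c\in N_r$. The latter gives $\rho(c)<\rho(a)$. □

**Theorem 1.** *Every policy for an ideal set of constraints is executable. More generally, a policy $\eta$ is executable if $Q(\Phi(\eta),\mathcal K)$ has only integral vertices for some set $\mathcal K$ of its ranked keys.*

**Proof:** Choose a consistent set $S$ of head actions that meets every head. Keep in each rule one action from $S$. The resulting set $\eta_0\subseteq\eta^n$ has the same bodies as $\eta$ and contains the rules of the keys. By Lemma 1, a justified repair for $\eta_0$ is also one for $\eta^n$.

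Shifting by $\{a: +a\in S\}$ reflects the polytope in some coordinates and does not affect the keys. We may therefore assume that all heads of $\eta_0$ are deletions.

Fix $I$ and take $x$ and $\rho$ from Lemma 2. Write $x$ as a convex combination of vertices, and let $R$ be a vertex with positive coefficient. By hypothesis, $R$ is a database satisfying the constraints. Every inequality that is valid for the polytope and tight at $x$ is tight at $R$. In particular, $R\subseteq I$, and $x_a<1$ for every $a\notin R$.

Enumerate the weak repair $E=\{-a:a\in I\setminus R\}$ by nondecreasing $\rho$. Let $a\in I\setminus R$.

In the first case of Lemma 2, the rule $r$ is tight at $R$, so $a$ is its only false literal. Every $b\in P_r$ lies in $R$, and so $+b\in ne(I,R)$. Every $c\in N_r$ lies outside $R$, and so $-c$ either is in $ne(I,R)$ or precedes $-a$.

In the second case, $R$ contains exactly one of $a_1,\dots,a_j$. It is some $a_i$ with $i<j$, and the rule $a_i,a_j\supset -a_j$ applies.

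By Lemma 1, $E$ is a justified repair. □

The clique inequalities of a perfect graph define an integral polytope (Chvátal 1975). So the theorem includes the Boros–Gurvich theorem for orientations, with the cliques as keys. It also applies to policies with odd dependency cycles.

**Example 2.** The denial constraints $\{a,b,c'\}$, $\{a',b,c\}$, $\{a,b',c\}$, $\{a',b',c'\}$ form the ideal clutter known as $Q_6$ (Cornuéjols 2001). Give them the heads $-a$, $-b$, $-c$, $-a'$. The first three rules depend on one another as in the introduction, and by themselves they have no founded weak repair for $I=At$. With the fourth rule the policy is executable. For $I=At$, the set $\{-a',-a\}$ is a justified repair. □

## 5 Exact Conditions for Existence and Uniqueness

Example 2 shows that a guarantee can be lost when a constraint is switched off. We now determine the guarantees that survive this operation.

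**Definition 3 (Cycles).** A *cycle* in $\Phi$ consists of distinct constraints $B_1,\dots,B_k\in\Phi$ and distinct atoms $a_1,\dots,a_k$, with $k\ge2$ and indices taken modulo $k$, such that

1. $B_i$ mentions $a_i$, $a_{i+1}$ and no other $a_j$; and
2. the remaining literals of $B_1,\dots,B_k$, called *side literals*, form a consistent set.

The *weight* of the cycle is the number of indices $i$ for which $a_i$ has the same sign in $B_{i-1}$ and $B_i$. □

Cycles and their weights are invariant under shifting, and they do not refer to a policy.

**Example 3.** The constraints $\{a,b,c\}$ and $\{a,\mathit{not}\ b,\mathit{not}\ c\}$ form a cycle of weight $0$ on $b,c$. They form no cycle on $a,b$, because the side literals would be inconsistent. Thus having no cycle of odd weight is a weaker condition than balancedness of the coefficient matrix, which ignores side literals. □

**Lemma 3.** *If $x$ is a non-integral vertex of $Q(\Phi)$, then the constraints tight at $x$ contain a cycle of odd weight whose atoms $a_i$ all satisfy $0<x_{a_i}<1$.*

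**Proof:** We use induction on $|At|+|\Phi|$. Let $V$ be the set of atoms with fractional values, and let $n=|V|$. A tight constraint that mentions an atom of $V$ mentions at least two of them, and its literals outside $V$ are true at $x$.

Since $x$ is a vertex, there are $n$ tight constraints whose restrictions to $V$ have linearly independent coefficient vectors. Let $\Psi$ be the set of these restrictions. We have $n\ge2$. Every cycle in $\Psi$ gives a cycle of the same weight in $\Phi$, because the literals removed are all true at $x$.

Suppose that $\Psi$ has no cycle of odd weight, and let $B\in\Psi$. By induction, $\Psi\setminus\{B\}$ is ideal. The face of its relaxation on which all $n-1$ constraints are tight is a segment with $x|_V$ in its relative interior. The ends of this segment are integral. They are complementary, since every coordinate of $x|_V$ is fractional. A constraint tight at two complementary points has exactly two literals. As $B$ was arbitrary and $n\geq 2$, every member of $\Psi$ has two literals.

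So $\Psi$ is a multigraph with $n$ edges on $n$ vertices, and it contains a cycle. Let us look for a linear dependence, with coefficients $\lambda_i$, among the coefficient vectors of this cycle. The atom $a_i$ requires $\lambda_i=-\lambda_{i-1}$ if its two signs agree, and $\lambda_i=\lambda_{i-1}$ otherwise. The weight is even, so these equations have a nonzero solution. This contradicts independence. □

**Lemma 4.** *Suppose that $\Phi$ has a cycle of weight $w$. There are a definite policy $\eta$ within $\Phi$ and a database $I$ such that $\langle I,\eta\rangle$ has no founded weak repair if $w$ is odd, and has two justified repairs if $w$ is even and positive.*

**Proof:** Let $L_i$ and $M_{i+1}$ be the literals of $B_i$ on $a_i$ and $a_{i+1}$. Let $\alpha_i=ua(L_i^D)$, and let $\eta$ consist of the rules $B_i\supset\alpha_i$. The heads concern distinct atoms, so $\eta$ is coherent. Choose $I$ to satisfy all the $L_i$ and all side literals.

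A founded weak repair uses only the actions $\alpha_i$. A set $E$ of these actions is a founded weak repair exactly when, for every $i$,

$$L_i\text{ is false in }I\circ E\iff M_{i+1}\text{ is true in }I\circ E.$$

If $a_{i+1}$ counts towards the weight, then $M_{i+1}=L_{i+1}$, and the condition says that $L_i$ and $L_{i+1}$ have different truth values. Otherwise it says that they have the same value. This system has no solution for odd $w$ and two solutions for even $w$.

If $w>0$, rotate the indices so that $M_1=L_1$, and enumerate a solution $E$ by decreasing index. For $\alpha_i\in E$, the literal $M_{i+1}$ either is $L_{i+1}$ and is unchanged, or is made true by the earlier action $\alpha_{i+1}$. By Lemma 1, $E$ is justified. □

**Theorem 2.** *For every set $\Phi$ of integrity constraints, the following are equivalent.*

1. *Every policy within $\Phi$ is executable.*
2. *Every definite policy within $\Phi$ has a founded weak repair for every database.*
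3. *$\Phi$ has no cycle of odd weight.*
4. *Every subset of $\Phi$ is ideal.*

**Proof:** Each condition implies the next by the inclusions (1), Lemma 4 and Lemma 3, respectively. The last implies the first by Theorem 1. □

The first two conditions use the strongest and the weakest semantics in (1). So the choice of semantics, which matters for individual policies, does not affect this class of constraints.

For uniqueness we consider definite policies, since a choice of actions for a single constraint can by itself produce several repairs.

**Theorem 3.** *Let $\Phi$ be a set of integrity constraints.*

1. *Every definite policy within $\Phi$ gives every database at most one justified repair if and only if $\Phi$ has no cycle of positive even weight.*
2. *Every definite policy within $\Phi$ gives every database exactly one justified repair if and only if every cycle in $\Phi$ has weight zero.*

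**Proof:** The second assertion follows from the first and Theorem 2. In the first, necessity is given by Lemma 4.

For sufficiency, suppose that a definite policy gives $I$ two justified repairs, with results $R_1\ne R_2$. After shifting, all heads are deletions, so $R_1,R_2\subseteq I$. Put $D_1=R_2\setminus R_1$, $D_2=R_1\setminus R_2$ and $D=D_1\cup D_2$.

For $a\in D_j$, let $B_a$ be the body of the rule used for $-a$ in an enumeration of the $j$-th repair as in Lemma 1. These bodies are distinct because the policy is definite. All literals of $B_a$ other than $a$ are true in $R_j$.

Draw an arc $b\to a$ whenever $b\in D\setminus\{a\}$ is mentioned in $B_a$. If $a$ and $b$ lie in different classes $D_j$, then $b$ occurs positively in $B_a$. If they lie in the same class, then $b$ occurs negatively and $-b$ precedes $-a$. Consequently every directed cycle meets both classes.

Call a nonempty set $C\subseteq D$ *good* if

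- (a) every $a\in C$ has a predecessor in $C$; and
- (b) the literals on atoms outside $C$ that occur in the bodies $B_a$, $a\in C$, form a consistent set.

The set $D$ is good. Indeed, for $a\in D_j$ the database $R_{3-j}$ contains $a$ and satisfies $B_a$. It must falsify another literal of $B_a$, and the atom of that literal is in $D$. This gives (a). The literals in (b) are true in both $R_1$ and $R_2$.

Let $C$ be a minimal good set. Let $A$ consist of the atoms of $C$ that lie in $D_1$ or have exactly one predecessor in $C$. By (a), $C$ contains a directed cycle, and so $A\neq\emptyset$.

We claim that every $p\in A$ has a successor in $A$. Otherwise every successor of $p$ in $C$ lies in $D_2$ and has another predecessor in $C$. Then $C\setminus\{p\}$ is nonempty and satisfies (a). It also satisfies (b), because every remaining literal on $p$ is true in $R_2$. This contradicts minimality.

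Hence $A$ contains a directed cycle. Let $Z$ be a shortest one. It has no chords, so the bodies $B_a$, $a\in Z$, satisfy the first condition of Definition 3. Their side literals on atoms outside $C$ are consistent by (b). A side literal on an atom of $C$ occurs in a body $B_a$ where $a$ has two predecessors in $C$. Then $a\in D_1$, and the literal is true in $R_1$. So all side literals are consistent, and we have a cycle in $\Phi$.

Each $b\in Z$ occurs positively in $B_b$. The weight is therefore the number of arcs of $Z$ that change class, which is even and positive. □

## 6 Complexity

**Theorem 4.** *Each of the following properties of $\Phi$ is coNP-complete: having no cycle of odd weight, having no cycle of positive even weight, and having no cycle of positive weight. For denial constraints, the first and the third are decidable in polynomial time.*

**Proof:** (Membership) A cycle and its weight can be checked in polynomial time.

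(Hardness) Take a CNF formula with $m\ge3$ nonempty clauses. By repeating a clause, we can give $m$ either parity. Introduce atoms $v_i$ for $i\in\mathbb Z_m$. For each literal occurrence $o$ in clause $i$, start with the body $B_o=\{v_i,v_{i+1}\}$.

Call two occurrences *incompatible* if they are complementary or lie in the same clause. For each incompatible pair $o,o'$, take new atoms $p,q$. Add $p,q$ to $B_o$, and add $\mathit{not}\ p,\mathit{not}\ q$ to $B_{o'}$.

If a cycle contains both $B_o$ and $B_{o'}$, then $p$ and $q$ must be atoms of the cycle, so it has length $2$ and weight $0$. Any other cycle runs through atoms $v_i$ only and uses no incompatible pair. It therefore selects one occurrence from each clause, with no two complementary, and has weight $m$. Conversely, every such selection is a cycle. Thus there is a cycle of weight $m$ if the formula is satisfiable, and all cycles have weight $0$ otherwise.

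(Denial constraints) Side literals are now always consistent, and the weight of a cycle is its length. The third property says that the incidence graph of atoms and constraints is a forest. The first says that the incidence matrix has no square submatrix of odd order with exactly two ones in each row and column. This is balancedness, which is decidable in polynomial time (Conforti et al. 1999). □

## 7 Executability without Idealness

We return to policies that use all the constraints. Let $H$ be a set of denial constraints. A *head function* chooses an element $p(X)\in X$ for each $X\in H$. A *kernel* for $p$ is a set $Y$ of atoms such that

- $Y$ meets every $X\in H$; and
- every $a\in Y$ has some $X\in H$ with $p(X)=a$ and $X\cap Y=\{a\}$.

We call $H$ *solvable* if every head function has a kernel.

**Lemma 5.** *Every policy for $H$ is executable if and only if $H$ is solvable.*

**Proof:** ($\Rightarrow$) Consider the rules $X\supset -p(X)$. The atoms deleted by a founded repair of the database $At$ form a kernel.

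($\Leftarrow$) Let $\eta$ be a policy for $H$ and $I$ a database. For $X\subseteq I$, choose $p(X)$ so that $X\supset -p(X)$ is in $\eta^n$. For every other $X$, choose $p(X)\notin I$. Let $Y$ be a kernel. Then $I\setminus Y$ satisfies $H$. Each $a\in Y\cap I$ is $p(X)$ for some $X$ with $X\cap Y=\{a\}$, and necessarily $X\subseteq I$. By Lemma 1, deleting $Y\cap I$ is a justified repair for $\langle I,\eta^n\rangle$. □

The conjecture of Király and Pap concerns a clutter $H$, that is, a family in which no set contains another. It says that $H$ is non-ideal exactly when one can choose $p(X)\in X$ for every member $X$, and $q(Y)\in Y$ for every minimal transversal $Y$, so that $p(X)=q(Y)$ implies $|X\cap Y|>1$. Given $p$, a suitable $q(Y)$ exists precisely when $Y$ is not a kernel. The conjecture therefore says that solvable clutters are ideal.

**The construction.** A *window* is a set of three consecutive elements of $\mathbb Z_7$. Assign the seven windows to the seven residues by

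$$N_0=\{0,1,2\},\qquad N_1=\{6,0,1\},\qquad N_v=\{v-1,v,v+1\}\quad(2\le v\le6).$$

Form a digraph with an arc $uv$ for each $v\in N_u\setminus\{u\}$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sets of arcs entering and leaving $v$. Each has two elements. For a set $K$ of residues, let $\mathrm{in}(K)=\bigcup_{v\in K}\mathrm{in}(v)$.

The atoms are the 14 arcs, and $H_{14}$ consists of the 14 constraints

$$X_{uv}=\{uv\}\cup\mathrm{out}(v).$$

Each constraint has three atoms, and each atom is in three constraints. For every set $K$ of residues,

$$|X_{uv}\cap\mathrm{in}(K)|=|N_v\cap K|.\tag{3}$$

Write $z(S)$ for the sum of the coordinates of $z$ in $S$. The next lemma is proved in the appendix.

**Lemma 6.** *Every vertex of $P=\{z\ge0: z(X)\ge1\text{ for all }X\in H_{14}\}$ is integral or equals $(\frac13,\dots,\frac13)$.*

**Theorem 5.** *The set $H_{14}$ is not ideal, but every policy for it is executable.*

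**Proof:** Each atom is in three of the 14 constraints, so a database that satisfies $H_{14}$ omits at least five atoms. The point $x=(\frac23,\dots,\frac23)$ lies in $Q(H_{14})$ and has $\sum_a(1-x_a)=14/3<5$. It is not a convex combination of such databases, and so $H_{14}$ is not ideal.

Let $p$ be a head function. Apply Lemma 2 to the rules $X\supset -p(X)$, with no keys and $I=At$, and put $z=1-x$. Then $z\in P$, and every atom $a$ either has $z_a=0$ or is $p(X)$ for some $X$ with $z(X)=1$. These equalities also hold at a vertex of the smallest face of $P$ containing $z$.

If that vertex is integral, its support is a kernel. Otherwise, by Lemma 6, all its coordinates are positive. Every atom is then a value of $p$. It remains to consider the case where $p$ is a bijection.

Let $c$ be the middle element of the window $N_u$, and put $K_u=\{c-2,c+2\}$. This set misses $N_u$ and meets every other window exactly once. For an arc $e=uv$, put $Y_e=\{e\}\cup\mathrm{in}(K_u)$.

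The arc $e$ is not in $\mathrm{in}(K_u)$, and it belongs to $X_f$ exactly when $f=e$ or $f$ enters $u$. By (3),

$$|X_f\cap Y_e|=1\quad(f\ne e),\qquad X_e\cap Y_e=\{e,\sigma(e)\},$$

where $\sigma(uv)=vw$ for the unique $w\in N_v\cap K_u$. The sets $K_0,\dots,K_6$ are

$$\{3,6\},\ \{2,5\},\ \{0,4\},\ \{1,5\},\ \{2,6\},\ \{0,3\},\ \{1,4\},$$

and so $\sigma$ is the single cycle

$$01\to16\to65\to54\to43\to32\to21\to10\to02\to23\to34\to45\to56\to60\to01 .$$

Suppose that $p(X_e)\notin Y_e$ for some $e$. Then every element of $Y_e$ is $p(X_f)$ for some $f\neq e$, and $Y_e$ is a kernel.

Otherwise $p(X_e)\in\{e,\sigma(e)\}$ for all $e$. If $p(X_e)=\sigma(e)$, injectivity forces $p(X_{\sigma(e)})=\sigma^2(e)$. As $\sigma$ is a single cycle, only two head functions remain.

*Case 1: $p(X_e)=e$ for all $e$.* The set $K=\{1,3,5\}$ meets every window, and $N_v\cap K=\{v\}$ for $v\in K$. By (3), $\mathrm{in}(K)$ is a kernel.

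*Case 2: $p(X_e)=\sigma(e)$ for all $e$.* Let $Y=\{01,21,34,43,56,65\}$. It contains both arcs entering $1$, and exactly one arc leaving each other residue. So it meets every constraint. The $\sigma$-predecessors of its elements are $60,32,23,54,45,16$, and none of them is in $Y$. Hence $X_e\cap Y=\{\sigma(e)\}$ whenever $\sigma(e)\in Y$, and $Y$ is a kernel.

Thus $H_{14}$ is solvable, and Lemma 5 applies. □

The example can be amplified. For sets $H$ and $H'$ of denial constraints, let $H[H']$ consist of all sets $\bigcup_{v\in X}(\{v\}\times Z_v)$, where $X\in H$ and $Z_v\in H'$ for each $v\in X$.

**Lemma 7.** *If $H$ and $H'$ are solvable, so is $H[H']$.*

**Proof:** Fix a head function for $H[H']$, and let $X\in H$. We claim that some $v\in X$ has the following property: for every $Z\in H'$, some constraint built on $X$ with $Z_v=Z$ has its head in $\{v\}\times Z$. Otherwise, choose an exceptional $Z_v$ for each $v\in X$. The constraint built from these sets could have no head.

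Let $p(X)$ be such a $v$. Choosing one witnessing constraint for each $Z$ defines a head function $p_X$ for $H'$.

Take a kernel $Y$ for $p$. For each $v\in Y$, take $X_v$ with $p(X_v)=v$ and $X_v\cap Y=\{v\}$, and take a kernel $W_v$ for $p_{X_v}$. The set $W=\bigcup_{v\in Y}(\{v\}\times W_v)$ meets every constraint of $H[H']$.

Let $(v,a)\in W$. There is $Z$ with $p_{X_v}(Z)=a$ and $Z\cap W_v=\{a\}$. The witnessing constraint for $Z$ has head $(v,a)$. It contains no other element of $W$, because $X_v\cap Y=\{v\}$. So $W$ is a kernel. □

**Theorem 6.** *For every $k\ge1$ there is a set $H$ of denial constraints on $14^k$ atoms with the following properties. Every policy for $H$ is executable. Every repair of the database $At$ deletes at least $5^k$ atoms, while $\sum_a(1-x_a)=(14/3)^k$ for some $x\in Q(H)$.*

**Proof:** Let $H^1=H_{14}$ and $H^{k+1}=H_{14}[H^k]$. These sets are solvable by Theorem 5 and Lemmas 5 and 7.

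Let $W$ meet every member of $H^{k+1}$. The atoms $v$ for which $\{a:(v,a)\in W\}$ meets every member of $H^k$ form a set that meets every member of $H_{14}$. There are at least five of them, and the bound $5^k$ follows by induction. Every member of $H^k$ has $3^k$ atoms, so the point with all coordinates $1-3^{-k}$ lies in $Q(H^k)$. □

## 8 Some Implications of the Results

The four classes of constraints we have met are shown below. Each is contained in the one beneath it.

| Condition on $\Phi$ | Guarantee for every database |
|---|---|
| all cycles have weight zero | exactly one justified repair, for definite policies within $\Phi$ |
| no cycle of odd weight | a justified repair, for policies within $\Phi$ |
| ideal | a justified repair, for policies for $\Phi$ |
| all policies for $\Phi$ are executable | the same, by definition |

All three inclusions are proper. They are separated by a four-cycle of binary denial constraints, by Example 2, and by Theorem 5. The conditions in the first two rows are necessary as well as sufficient for their guarantees.

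The existence theorem carries over to logic programs and revision programs. Call a program *ideal* if its rules, read as classical constraints, form an ideal set.

**Corollary 1.** *Consider finite propositional programs in which every head is nonempty and no rule mentions an atom twice.*

1. *An ideal normal logic program has a stable model, and still has one after any set of facts is added.*
2. *If a revision program is ideal and some consistent set of revision literals meets all its heads, then every database has a justified revision.*

**Proof:** For the first assertion, translate each rule $a\leftarrow\beta$ into $\mathit{not}\ a,\beta\supset +a$. The resulting set is coherent. Given a set $F$ of facts, Theorem 1 yields a justified repair of $F$, with result $R\supseteq F$. The set $R$ is a model of the program, and the enumeration in Lemma 1 derives it from $F$ in the reduct with respect to $R$. So $R$ is stable.

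For the second, Caroprese and Truszczyński (2011) translate a revision program in which no head literal is dual to a body literal of the same rule into active integrity constraints. The translation keeps the classical constraints and the heads, and takes justified revisions exactly to justified repairs. Theorem 1 applies to its result. □

## 9 Conclusion

For coherent policies that may use any subset of the constraints, we determined exactly which constraints guarantee the existence of repairs. For definite policies, we determined which guarantee a unique justified repair. For policies that use all the constraints, idealness is sufficient and not necessary.

Two questions remain open. The first is to characterize the last class in the table. Theorem 6 shows that its members need not have bounded integrality gap. The second is the complexity of finding the repair promised by Theorem 1. With ranked keys the problem is PPAD-hard, since Csáji (2026) proves this for kernels in clique-acyclic orientations of perfect graphs. For ideal constraints without keys, we know neither a polynomial algorithm nor a hardness proof.

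## References

- Aharoni, R. and Holzman, R. 1998. Fractional kernels in digraphs. *J. Combin. Theory Ser. B* 73.
- Alviano, M., Faber, W. and Woltran, S. 2014. Complexity of super-coherence problems in ASP. *Theory and Practice of Logic Programming* 14. arXiv:1212.5895.
- Berge, C. 1972. Balanced matrices. *Math. Programming* 2.
- Bienvenu, M. and Bourgaux, C. 2023. Inconsistency handling in prioritized databases with universal constraints: complexity analysis and links with active integrity constraints. arXiv:2306.03523.
- Boros, E. and Gurvich, V. 1996. Perfect graphs are kernel solvable. *Discrete Math.* 159.
- Caroprese, L. and Truszczyński, M. 2011. Active integrity constraints and revision programming. *Theory and Practice of Logic Programming* 11. arXiv:1009.2270.
- Chvátal, V. 1975. On certain polytopes associated with graphs. *J. Combin. Theory Ser. B* 18.
- Conforti, M. and Cornuéjols, G. 1995. A class of logic problems solvable by linear programming. *J. ACM* 42.
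- Conforti, M., Cornuéjols, G. and Rao, M. R. 1999. Decomposition of balanced matrices. *J. Combin. Theory Ser. B* 77.
- Cornuéjols, G. 2001. *Combinatorial Optimization: Packing and Covering.* SIAM.
- Cruz-Filipe, L. 2016. Grounded fixpoints and active integrity constraints. arXiv:1607.05412.
- Csáji, G. 2026. Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network b-matchings, and kernels in perfect graphs. arXiv:2611.28976.
- Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. *Theoret. Comput. Sci.* 105.
- Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.
- Király, T. and Pap, J. 2010. Kernels, stable matchings, and Scarf's lemma. *RIMS Kôkyûroku Bessatsu* B23.
- Lütolf, C. and Margot, F. 1998. A catalog of minimally nonideal matrices. *Math. Methods Oper. Res.* 47.
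- Madrid, N. and Ojeda-Aciego, M. 2012. On the existence and unicity of stable models in normal residuated logic programs. *Int. J. Comput. Math.* 89.
- Mayhew, D., Pivotto, I. and Royle, G. 2019. Structure of cubic Lehman matrices. arXiv:1805.07576.
- Pap, J. 2012. *Integrality, Complexity and Colourings in Polyhedral Combinatorics.* PhD thesis, Eötvös Loránd University.
- Papadimitriou, C. H. and Yannakakis, M. 1997. Tie-breaking semantics and structural totality. *J. Comput. System Sci.* 54.
- Remy, É., Ruet, P. and Thieffry, D. 2008. Graphic requirements for multistability and attractive cycles in a Boolean dynamical framework. *Adv. Appl. Math.* 41.
- Trinh, V.-G. and Benhamou, B. 2024. Static analysis of logic programs via Boolean networks. arXiv:2407.09015.

## Appendix

**Proof of Lemma 6:** Given nonnegative vectors $y$ on the residues and $s$ on the arcs, define $z_{uv}=y_v+s_{uv}$. Then

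$$y_v+z(\mathrm{out}(v))=y(N_v)+s(\mathrm{out}(v)).\tag{4}$$

If this quantity is at least $1$ for every $v$, then $z\in P$.

Now let $z$ be a vertex of $P$. Put $y_v=\max(0,1-z(\mathrm{out}(v)))$ and $s_{uv}=z_{uv}-y_v$. Then $0\le y\le1$ and $s\ge0$. The quantity (4) is at least $1$, with equality when $y_v>0$. Every window is $N_v$ for one of its own elements $v$, so

$$y(N)\le1\quad\text{for every window }N\text{ on which }y\text{ is everywhere positive.}\tag{5}$$

*Step 1: integral $y$.* Suppose that $y$ is integral. The inequalities $z'_{uv}\ge y_v$ and $z'(\mathrm{out}(v))\ge1-y_v$ define a subset of $P$ that contains $z$. So $z$ is a vertex of that polyhedron. It is a product of seven planar polyhedra of the form $\{\alpha\ge i,\ \beta\ge j,\ \alpha+\beta\ge l\}$, with $i,j,l$ integers. Hence $z$ is integral. From now on we assume that $y$ is not integral.

*Step 2: $y$ is determined by its zeros and its tight windows.* Let $T$ be the set of windows $N$ with $y(N)=1$. Suppose that some $\delta\ne0$ vanishes wherever $y$ does and has $\delta(N)=0$ for all $N\in T$.

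For each $v$ with $y(N_v)<1$, choose an arc $e\in\mathrm{out}(v)$ with $s_e>0$, and put $\tau_e=-\delta(N_v)$. Let $\tau$ be zero on the other arcs.

For small $|\varepsilon|$, the vectors $y+\varepsilon\delta$ and $s+\varepsilon\tau$ are nonnegative. The quantity (4) is unchanged when $y(N_v)\le1$, and stays above $1$ otherwise. These vectors therefore define points $z^\varepsilon\in P$ that depend affinely on $\varepsilon$. Since $z$ is a vertex, $z^\varepsilon=z$.

Take $v$ with $\delta_v\ne0$. Then $y_v>0$, so $y(N_v)\le1$ and (4) is unchanged. But its left side changes by $\varepsilon\delta_v$, a contradiction. So no such $\delta$ exists.

*Step 3: $y$ has no zeros.* Regard $T$ as a set of denial constraints on $\mathbb Z_7$. By Step 2, $1-y$ is a non-integral vertex of $Q(T)$. Lemma 3 gives a cycle of windows from $T$, on an odd set $C$ of residues where $y$ is positive.

Each window of the cycle contains exactly two elements of $C$, and so covers one of the gaps between cyclically consecutive elements of $C$. Different windows cover different gaps, so every gap is covered. It follows that every gap has length $1$ or $2$, and that no three consecutive gaps have length $1$. The lengths add up to $7$. Hence $|C|=5$, and the gaps are $2,1,2,1,1$ in cyclic order.

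Property (5) is invariant under rotations and reflections of $\mathbb Z_7$. We may therefore assume that $C=\{0,2,3,5,6\}$ and that the windows of the cycle are

$$\{0,1,2\},\quad\{1,2,3\},\quad\{3,4,5\},\quad\{4,5,6\},\quad\{6,0,1\}.$$

The alternative $\{2,3,4\}$ for the second window is obtained by the reflection $v\mapsto5-v$.

These five windows have sum $1$. Thus $y_0=y_2=y_3=y_6=t$ for some $t>0$, and

$$y_1=1-2t,\qquad y_4=1-t-y_5.$$

By (5) for the window $\{5,6,0\}$, we have $y_5+2t\le1$. Therefore $y_1\ge y_5>0$ and $y_4\ge t>0$.

*Step 4: the value of $z$.* Since $y$ has no zeros, Step 2 requires all seven windows to be in $T$, and $y$ to be the only vector with all window sums equal to $1$. So $y=(\frac13,\dots,\frac13)$. The quantity (4) equals $1$ for every $v$, which gives $s=0$. Hence $z=(\frac13,\dots,\frac13)$. □
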